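# The phase transition of total variation and ℓ₁-analysis minimization: two-sided bounds for every operator and every signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization, like ℓ₁-analysis minimization in general, switches from failure to success when the number of random measurements crosses a threshold $\delta$. The sparsity level does not determine $\delta$, and the available explicit estimates are one-sided or tied to particular operators. We introduce a deterministic effective dimension $\kappa$, built from the trace of a weighted resolvent, and prove that
$$c\,\kappa/\log(2+N/\kappa)\le\delta\le C\,\kappa\log(2+N/\kappa)$$
for every operator with $N$ rows or blocks and every signal outside its null space. The constants are universal, and neither logarithm can be removed. The theorem includes isotropic TV and group penalties, and a variant covers ℓ₁-synthesis. A companion quantity $\kappa_0$ satisfies $\sqrt{\kappa_0}-6\le\sqrt\delta\le\sqrt{\kappa_0}+\sqrt{3N}$. This gives the exact phase transition of every multichannel analysis problem as the number of channels grows. We evaluate the bounds for one-dimensional TV of any order and any pattern of knots.

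## I. Introduction

Compressed sensing aims to reconstruct $x\in\mathbb R^n$ from $y=Ax\in\mathbb R^m$ with $m\ll n$. In the analysis model [1], the prior information is that many of the vectors $\Omega_1x,\dots,\Omega_Nx$ vanish, where the matrices $\Omega_i\in\mathbb R^{d_i\times n}$ are known. One then solves
$$\mathsf P_f:\quad \min_{u\in\mathbb R^n} f(u):=\sum_{i=1}^N\|\Omega_iu\|\quad\text{s.t.}\quad Au=y. \tag{1}$$
If all $d_i=1$, this is ℓ₁-analysis minimization. Differences along the edges of a graph give anisotropic TV minimization. Larger blocks give isotropic TV, multichannel TV and overlapping group penalties.

For random $A$, problem (1) has a sharp phase transition at a statistical dimension $\delta$ [2]. This number is the Gaussian average of the value of an optimization problem, so it does not reveal which features of the signal and the operator make recovery hard. Daei, Haddadi and Amini [3] looked for a generalized notion of sparsity that explains $\delta$ for one-dimensional TV. We give such a notion for all problems of the form (1).

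### A. Prior Works

Nam et al. [4] relate combinatorial recovery to the dimension of the subspace on which the vanishing analysis coefficients remain zero. Giryes et al. [5] show that this manifold dimension does not govern robust recovery.

Genzel, Kutyniok and März [6] bound $\delta$ from above for general operators, using the Gram matrix and the signs of the coefficients. This is the closest general result. It has no matching lower bound, and it is loose for TV at low sparsity [7]. Upper bounds for ℓ₁-synthesis are given in [8].

Zhang et al. [9] and Daei et al. [10] study when $\delta$ is close to the mean squared distance from a Gaussian vector to an optimally scaled subdifferential. That expectation is left unevaluated.

For one-dimensional TV with $s$ jumps, Cai and Xu [11] find a worst case of order $\sqrt{sn}$, up to a logarithm. Genzel, März and Seidel [7] show that $O(s\log^2n)$ measurements suffice for separated jumps. Guntuboyina et al. [12] bound the same cones from above for differences of any order, and obtain $O(s\log(en/s))$ under a minimum-length condition.

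The lower bound of [3] is expressed through counts of consecutive, individual and tail-end variations. It shows that adjacent jumps of opposite sign are expensive. Its proof treats the surrogate studied in [10], which is at least $\delta$. The lower bounds below apply to $\delta$ itself.

### B. Contribution

Theorem 1 determines $\delta$ up to one logarithm in each direction, with no assumption on conditioning, coherence, redundancy or separation. To our knowledge, it is the first two-sided deterministic estimate of this accuracy that holds for all analysis operators. Theorem 2 is asymptotically exact whenever $N=o(\delta)$. Theorem 3 allows auxiliary variables in the regularizer. Theorem 4 treats one-dimensional TV of any order. It also shows that signals with identical counts in [3] can have thresholds $O(\log n)$ and $\Theta(\sqrt n)$.

### C. Outline of the paper

Section II recalls the convex geometry. Section III states the general theorems, Section IV gives examples, and Section V concludes. The theorems are proved in the appendices.

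### D. Notation

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Matrices carry the trace inner product. The vector $g$ is standard Gaussian in $\mathbb R^n$. The positive constants $c,C$ are universal unless stated otherwise.

The support is $\mathcal S=\{i:\Omega_ix\ne0\}$, and the cosupport $\mathcal T$ is its complement. We assume that $\mathcal S$ is nonempty. Unlabelled sums over $i$ run over $\mathcal T$.

## II. Convex Geometry

### A. Statistical Dimension

For a closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$, put $\Delta(g)=\operatorname{dist}(g,\mathcal C^\circ)$. The statistical dimension is $\delta(\mathcal C)=\mathbb E\Delta(g)^2$. The function $\Delta$ is 1-Lipschitz, and
$$\langle g,u\rangle\le\Delta(g)\|u\|\qquad(u\in\mathcal C). \tag{2}$$

### B. Linear Inverse Problems and Sample Complexity

Let $\mathcal Z=\{(z_i)_{i\in\mathcal T}:z_i\in\mathbb R^{d_i},\ \|z_i\|\le1\}$, and define
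$$h=\sum_{i\in\mathcal S}\Omega_i^T\frac{\Omega_ix}{\|\Omega_ix\|},\qquad q(z)=h+\sum_i\Omega_i^Tz_i .$$
Then $\partial f(x)=q(\mathcal Z)$, and $\langle q(z),x\rangle=f(x)>0$. The directional derivative of $f$ at $x$ is
$$f'(u)=\langle h,u\rangle+\sum_i\|\Omega_iu\|.$$
The closure of the descent cone is $\mathcal C=\{f'\le0\}$, and $\mathcal C^\circ=\{tq(z):t\ge0,\ z\in\mathcal Z\}$. We write $\delta=\delta(\mathcal C)$. Since $-x\in\mathcal C$, we have $\delta\ge1/2$.

Suppose that $\operatorname{null}(A)$ is Haar distributed with codimension $m$, as it is for Gaussian $A$. By [2, Theorems 6.1 and 7.1], the following holds for every $\tau>0$ with probability at least $1-4e^{-\tau^2/(8(\delta+\tau))}$. If $m\ge\delta+\tau$, then $x$ is the unique solution of $\mathsf P_f$. If $m\le\delta-\tau$, it is not.

## III. Main result

**Definition 1** (Effective dimension). For $\|z\|\le1$, let
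$$G(z)=(1-\|z\|^2)(I-zz^T).$$
The effective dimension of $x$ is
$$\kappa=\inf_{z\in\mathcal Z}\ \sup_{\substack{w_i>0\\ \sum_iw_i\le\|q(z)\|^2}}\operatorname{tr}\Big(I+\sum_i\frac{\Omega_i^TG(z_i)\Omega_i}{w_i}\Big)^{-1}. \tag{3}$$
The quantity $\kappa_0$ is defined in the same way, with $(1-\|z\|^2)I$ in place of $G(z)$.

For scalar coefficients, $G(z)=(1-z^2)^2$. The definition gives
$$1\le\dim\bigcap_{i\in\mathcal T}\operatorname{null}(\Omega_i)\le\kappa_0\le\kappa\le n. \tag{4}$$

**Theorem 1.** *For all matrices $\Omega_1,\dots,\Omega_N$ and every $x$ with $f(x)>0$,*
$$\frac{c\,\kappa}{\log(2+N/\kappa)}\le\delta\le C\,\kappa\log(2+N/\kappa). \tag{5}$$

**Proof sketch.** We identify $\kappa$ with the least mean squared residual of a dual certificate that is affine in $g$ and fluctuates on the scale of $G(z_i)$. Such a certificate can violate its constraints. We repair it by projecting $g$ onto a symmetric convex set. This moves $g$ very little, however badly the operator is conditioned. For the lower bound, duality gives an affine test direction. After the same repair, its value at one of $g$ and $-g$ lies in $\mathcal C$.

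The second theorem has leading constant one. Put
$$R_w=\Big(I+\sum_i\Omega_i^T\Omega_i/w_i\Big)^{-1}.$$

**Theorem 2.** *Under the same assumptions,*
$$\kappa_0=\sup\Big\{\operatorname{tr}R_w:\ w_i>0,\ \sum_iw_i\le h^TR_wh\Big\}, \tag{6}$$
*which is a concave maximization over a convex set, and*
$$\sqrt{\kappa_0}-6\le\sqrt\delta\le\sqrt{\kappa_0}+\sqrt{3N}. \tag{7}$$

Let $Q=\min_{z\in\mathcal Z}\|q(z)\|^2$. Choosing $w_i=Q/N$ in Definition 1 gives
$$\kappa_0\ge\operatorname{tr}\Big(I+\frac NQ\sum_i\Omega_i^T\Omega_i\Big)^{-1}. \tag{8}$$
Together with (7), this is a spectral lower bound on the phase transition of every analysis problem.

**Corollary 1** (Multichannel signals). *Let $f(X)=\sum_{i=1}^N\|X^T\omega_i\|$ for $X\in\mathbb R^{n\times d}$, where $\omega_i\in\mathbb R^n$. Put*
$$H=\sum_{i\in\mathcal S}\frac{\omega_i\omega_i^TX}{\|X^T\omega_i\|},\qquad \bar R_w=\Big(I_n+\sum_i\frac{\omega_i\omega_i^T}{w_i}\Big)^{-1},$$
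*and $\psi=\sup\{\operatorname{tr}\bar R_w: w_i>0,\ \sum_iw_i\le\operatorname{tr}(H^T\bar R_wH)\}$. Then*
$$\Big|\frac{\delta}{nd}-\frac\psi n\Big|\le12\sqrt{\frac N{nd}}.$$

Indeed, $R_w=\bar R_w\otimes I_d$, so $\kappa_0=d\psi$, and (7) applies with $\delta,\kappa_0\le nd$. For multichannel TV on graphs of bounded degree, the error is $O(d^{-1/2})$, uniformly in the graph and the signal. For $\omega_i=e_i$ and $|\mathcal S|=s$, the formula gives $\psi=s(2-s/n)$, the known limit for block sparsity [13].

The next definition provides a way to compute $\kappa$.

**Definition 2** (Affine certificates). For each block size $d$, let $\mathcal F$ be a set of pairs $(z,L)\in\mathbb R^d\times\mathbb R^{d\times n}$ with $\|z\|\le1$. Define
$$V(\mathcal F)=\inf_{t\ge0,\ (z_i,L_i)\in\mathcal F}\ t^2\|q(z)\|^2+\Big\|I-t\sum_i\Omega_i^TL_i\Big\|_F^2. \tag{9}$$
In particular, consider the compact convex set
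$$\mathcal K=\Big\{(z,L):\max_{\|e\|\le1}\|z+Le\|^2+\|L\|_F^2\le1\Big\}.$$

Lemma 1 in Appendix A shows that $\kappa\le V(\mathcal K)\le9\kappa$. In the variables $(t,tz_i,tL_i)$, the problem defining $V(\mathcal K)$ is a convex program of polynomial size. When all $d_i=1$, it is a second-order cone program, because the maximum above is $(|z|+\|L\|)^2$.

Now consider a regularizer with auxiliary variables,
$$f(u)=\min_\xi\sum_{i=1}^N\|\Omega_iu+\Gamma_i\xi\|. \tag{10}$$
This includes infimal convolutions and total generalized variation. It also includes ℓ₁-synthesis with a dictionary of full row rank: take for $\Omega$ its pseudoinverse, and let the columns of $\Gamma$ span its null space.

Fix a minimizer $\xi_*$ at $x$. Define $\mathcal S$ and $\mathcal T$ from the vectors $\Omega_ix+\Gamma_i\xi_*$. For $i\in\mathcal S$, let $\sigma_i$ be their normalizations. Set $h=\sum_{i\in\mathcal S}\Omega_i^T\sigma_i$ and $h'=\sum_{i\in\mathcal S}\Gamma_i^T\sigma_i$.

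**Theorem 3.** *Let $f$ be given by (10), with $f(x)>0$. Let $\tilde\kappa$ be the value of (9) for $\mathcal F=\mathcal K$ under the additional constraints*
$$h'+\sum_i\Gamma_i^Tz_i=0,\qquad\sum_i\Gamma_i^TL_i=0. \tag{11}$$
*Then (5) holds with $\tilde\kappa$ in place of $\kappa$.*

*Discussion.* If all $\|z_i\|<1$ and $w\to0$, the trace in (3) tends to the manifold dimension in (4). Positive weights soften the equations $\Omega_iu=0$, and the trace then counts the directions that nearly satisfy them. The total softening is limited by the squared length of a subgradient, which is where the signs of the coefficients enter. A row loses its effect when $z_i$ approaches the boundary of its ball. For anisotropic TV on a graph, $z$ is a flow, and the sum in (3) is a graph Laplacian with conductances $(1-z_i^2)^2/w_i$.

**Remark 1** (Prior work). Restricting primal and dual solutions to affine functions of the noise is the method of linear decision rules [14]. That linear Gaussian terms lose only logarithms for symmetric bodies is familiar from $K$-convexity [15]. The cones here are not symmetric, so we argue directly. Projecting a Gaussian vector onto a symmetric convex set is a device from discrepancy theory [16]. The weights $w_i$ come from the usual quadratic representation of group norms [17].

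## IV. Examples

### A. Both logarithms are necessary

For $f=\|\cdot\|_1$ and $|\mathcal S|=s$, take $z=0$ in (3). Together with (4), this gives $s\le\kappa\le2s$. It is known that $\delta\sim2s\log(n/s)$ as $s/n\to0$ (see [2], [13]). Hence the upper bound in (5) is attained up to a constant.

For the lower bound, fix integers $r,k\ge1$, and use coordinates $(\alpha,\beta,u_1,\dots,u_k)$ with $u_j\in\mathbb R^r$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. Take as rows the functionals
$$\ell_{j,a}=\frac{\alpha}{\sqrt{rk}}-\langle a,u_j\rangle\quad(j\le k,\ a\in\mathcal N),\qquad \ell_0=\frac{\beta}{\sqrt{rk}}-\sum_{j,a}\ell_{j,a}.$$
Let $x$ have $\beta=1$ and all other coordinates zero. Then
$$f'=\beta/\sqrt{rk}+2\sum_{j,a}\max(-\ell_{j,a},0).$$
A unit vector in $\mathcal C$ therefore satisfies $\langle a,u_j\rangle\le\frac32(rk)^{-1/2}$ for all $j,a$. It follows that $\sum_j\|u_j\|^2\le9/r$, and so $\delta\le18k+4$.

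Let $v$ have $\alpha=\sqrt{rk}$ and all other coordinates zero, and let $M$ be the projection onto the $u$-coordinates. Scalar pairs in $\mathcal K$ satisfy $|z|+\|L\|\le1$, so $(v,M)$ obeys (15) below. Lemmas 1 and 2 give $9\kappa\ge V(\mathcal K)\ge rk/2$. Since $N\le5^rk+1$, we get $\log(2+N/\kappa)\le Cr$. Thus $\delta\le C\kappa/\log(2+N/\kappa)$, while $\kappa/\delta\ge cr$ is unbounded.

### B. One-dimensional TV of any order

Let $D$ denote the forward difference, and let $f(u)=\|D^ru\|_1$ on $\mathbb R^n$, where $1\le r<n$.

**Theorem 4.** *Let $s=|\mathcal S|\ge1$, let $Q$ be the least squared norm of a subgradient at $x$, and put $\nu=n(Q/n)^{1/(2r)}$. Each of $\kappa_0$, $\kappa$ and $\delta$ lies between*
$$c_r(s+\nu)\quad\text{and}\quad C_r\big(s\log(en/s)+\nu\big),$$
*where the constants depend only on $r$.*

For $r=1$, let $\ell_0,\dots,\ell_s$ be the lengths of the constant pieces of $x$. The least subgradient comes from interpolating the jump signs linearly, with value zero at both ends. Therefore
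$$\nu=\sqrt{n\Big(\frac1{\ell_0}+\frac1{\ell_s}+\sum_{j\text{ extremal}}\frac4{\ell_j}\Big)},$$
where an interior piece is extremal if its two jumps have opposite signs. In the notation of [3], the pieces of length one contribute $4s_1^-+s_3$ to the bracket. This accounts for the prominence of $s_1^-$ observed there.

Longer pieces also matter. Place two jumps at distance two in the middle of the signal. Neither the support nor any count in [3] depends on their signs. Yet $\delta=O(\log n)$ if the signs agree, and $\delta=\Theta(\sqrt n)$ if they differ.

## V. Conclusion

One deterministic quantity governs the sample complexity of every analysis problem up to logarithmic factors. It is a softened manifold dimension, in which a subgradient sets the amount of softening. When $N=o(\delta)$, a concave program locates the transition to first order. For scalar coefficients, our results do not give its exact location, and Section IV-A shows that $\kappa$ and $N$ alone cannot do so.

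## Appendix A: Auxiliary lemmas

We use Gaussian concentration, the Gaussian Poincaré inequality $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$, and the following facts about a standard Gaussian measure $\gamma$.

- **Correlation** [18]. For closed symmetric convex sets, $\gamma(E\cap E')\ge\gamma(E)\gamma(E')$.
- **Transport** [19]. For every probability measure $\mu$, $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
- **Median** [20]. For an integrable convex function $F:\mathbb R^n\to\mathbb R$, $\mathbb P\{F(g)\le\mathbb EF(g)\}\ge1/2$.

Define the compact sets
$$\mathcal A=\{(z,G(z)^{1/2}Y):\|z\|\le1,\ \|Y\|_F\le1\},\qquad\mathcal A_0=\{(z,L):\|z\|^2+\|L\|_F^2\le1\}.$$
For compact $\mathcal F$, the infimum in (9) is attained, because $\|q(z)\|\ge f(x)/\|x\|$.

**Lemma 1.** *We have $\kappa=V(\mathcal A)$, $\kappa_0=V(\mathcal A_0)$ and $\kappa\le V(\mathcal K)\le9\kappa$. Every $(z,L)\in\mathcal A$ satisfies*
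$$\|L\|_F^2\le\theta,\qquad\|L^Tz\|\le\theta,\qquad\text{where }\theta=1-\|z\|^2. \tag{12}$$

*Proof.* For matrices $B_i$, weights $w_i>0$ and a vector $p$, ridge regression gives
$$\min_\zeta\Big\|p-\sum_iB_i^T\zeta_i\Big\|^2+\sum_iw_i\|\zeta_i\|^2=p^T\Big(I+\sum_i\frac{B_i^TB_i}{w_i}\Big)^{-1}p. \tag{13}$$
Sum this identity over the coordinate vectors $p$. The objective is convex in the minimizing variables and affine in $w$. The minimax theorem on the compact set $\{w\ge0:\sum_iw_i\le a\}$, for $a>0$, yields
$$\sup_{w>0,\ \sum_iw_i\le a}\operatorname{tr}\Big(I+\sum_i\frac{B_i^TB_i}{w_i}\Big)^{-1}=\inf_Y\Big\|I-\sum_iB_i^TY_i\Big\|_F^2+a\max_i\|Y_i\|_F^2.$$
By concavity, excluding zero weights does not change the supremum. Take $B_i=G(z_i)^{1/2}\Omega_i$ and $a=\|q(z)\|^2$, and factor $t=\max_i\|Y_i\|_F$ out of the $Y_i$. This gives $\kappa=V(\mathcal A)$. The same argument gives $\kappa_0=V(\mathcal A_0)$.

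For $\theta>0$, we have $G(z)^{-1}=I/\theta+zz^T/\theta^2$. Thus $(z,L)\in\mathcal A$ exactly when
$$\theta\|L\|_F^2+\|L^Tz\|^2\le\theta^2. \tag{14}$$
For $\theta=0$, membership means $L=0$. This proves (12).

A pair in $\mathcal K$ satisfies $2\|L^Tz\|+\|L\|_F^2\le\theta$. This implies (14), and it forces $L=0$ when $\theta=0$. Hence $\mathcal K\subseteq\mathcal A$. Conversely, if $(z,L)\in\mathcal A$, then $(z,L/3)\in\mathcal K$ by (12), since $2\theta/3+2\theta/9\le\theta$. Replacing $t$ by $3t$ gives $V(\mathcal K)\le9V(\mathcal A)$. ∎

**Lemma 2.** *Let $\mathcal F$ be $\mathcal K$ or $\mathcal A_0$, and let $\Phi(a,B)=\max_{(z,L)\in\mathcal F}(\langle z,a\rangle+\langle L,B\rangle)$. There is a pair $(v,M)$ such that*
$$\langle h,v\rangle+\sum_i\Phi(\Omega_iv,\Omega_iM)\le0, \tag{15}$$
$$\operatorname{tr}M=\|v\|^2+\|M\|_F^2=V(\mathcal F), \tag{16}$$
*and $\|M\|_{\rm op}\le1$. Every pair satisfying (15) obeys $\operatorname{tr}M\le\sqrt{V(\mathcal F)(\|v\|^2+\|M\|_F^2)}$.*

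*Proof.* The pairs $t\,(q(z),\sum_i\Omega_i^TL_i)$ form the cone over a compact convex set that avoids the origin. This cone is closed and convex. Its squared distance from $(0,I)$ is $V(\mathcal F)$, and its polar is described by (15). Let $(v,M)$ be the projection of $(0,I)$ onto the polar. Moreau's decomposition gives (16) and the last assertion.

At an optimizer of (9), $M=I-t\sum_i\Omega_i^TL_i$. For a unit vector $e$ and $0<\epsilon<1$, replacing every $L_i$ by $L_i(I-\epsilon ee^T)$ preserves feasibility. It replaces $M$ by $M+\epsilon(I-M)ee^T$. Optimality gives $\langle Me,e-Me\rangle\ge0$, and hence $\|Me\|\le1$. ∎

**Lemma 3.** *Let $U$ be a subspace of codimension $k$, and let $g_U$ be the projection of $g$ onto $U$. Let $E_1,\dots,E_J$ be closed symmetric convex sets with $\mathbb P\{g_U\in E_j\}\ge p_j>0$. Let $P$ be the metric projection onto $E=U\cap\bigcap_jE_j$. Then $P$ is odd, $\mathbb E\|BP(g)\|^2\le\|B\|_F^2$ for every matrix $B$, and*
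$$\eta^2:=\mathbb E\|g-P(g)\|^2\le k+2\sum_j\log(1/p_j). \tag{17}$$
*If $\|z_i+L_ie\|\le1$ for all $e\in E$ and $i\in\mathcal T$, then for every $t\ge0$,*
$$\delta\le t^2\|q(z)\|^2+\Big(\Big\|I-t\sum_i\Omega_i^TL_i\Big\|_F+\eta\Big)^2. \tag{18}$$

*Proof.* The map $P$ is odd and 1-Lipschitz. Thus $\langle b,P(g)\rangle$ has mean zero and, by the Poincaré inequality, variance at most $\|b\|^2$. Summing over the rows $b$ of $B$ gives the moment bound.

Let $\gamma_U$ be the standard Gaussian measure on $U$. The correlation inequality gives $\gamma_U(E)\ge\prod_jp_j$. The transport inequality, applied to $\gamma_U$ conditioned on $E$, gives $\mathbb E\operatorname{dist}(g_U,E)^2\le2\log(1/\gamma_U(E))$. Adding $\mathbb E\|g-g_U\|^2=k$ proves (17).

Finally, let $\zeta_i=z_i+L_iP(g)$ and $M=I-t\sum_i\Omega_i^TL_i$. Then $tq(\zeta)\in\mathcal C^\circ$, and
$$g-tq(\zeta)=-tq(z)+\big[MP(g)+g-P(g)\big].$$
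The bracket has mean zero and $L^2$ norm at most $\|M\|_F+\eta$. This proves (18). ∎

## Appendix B: Proof of Theorem 1

Put
$$\lambda=1+\sqrt{2\log(32+32N/\kappa)},$$
so that $\lambda^2\le C\log(2+N/\kappa)$. For any matrix $B$, Gaussian concentration gives
$$\mathbb P\{\|Bg\|>\lambda\|B\|_F\}\le e^{-(\lambda-1)^2/2}=:\epsilon\le\min\Big(\frac1{32},\frac{\kappa}{32N}\Big).$$
Suppose that Lemma 3 is applied with $U=\mathbb R^n$ to at most $2N$ sets of the form $\{e:\|Be\|\le\lambda\|B\|_F\}$. Since $-\log(1-\epsilon)\le2\epsilon$, we obtain
$$\eta^2\le8N\epsilon\le\kappa/4. \tag{19}$$

**Upper bound.** Let $(t,z,L)$ attain $V(\mathcal A)=\kappa$, and write $M=I-t\sum_i\Omega_i^TL_i$. Build $E$ from the matrices $L_i$ and $z_i^TL_i$. For $e\in E$, (12) gives
$$\Big\|z_i+\frac{L_ie}{3\lambda}\Big\|^2\le\|z_i\|^2+\frac{2\theta_i}3+\frac{\theta_i}9\le1.$$
Apply (18) to $(3\lambda t,z,L/(3\lambda))$. By (19),
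$$\delta\le9\lambda^2t^2\|q(z)\|^2+2\|M\|_F^2+\kappa/2\le10\lambda^2\kappa.$$

**Lower bound.** Let $\Phi$ be the support function of $\mathcal K$. Given a vector $a$, a superscript $\perp$ denotes projection onto $a^\perp$, applied columnwise to matrices. We first show that
$$\tfrac12(\|a+b\|+\|a-b\|)\le\Phi(a,B)\quad\text{if}\quad\|b\|\le\tfrac14\|B\|_F,\quad\|b^\perp\|\le\tfrac14\|B^\perp\|_F. \tag{20}$$

Write $\beta=\|B\|_F$ and $\beta_\perp=\|B^\perp\|_F$. A pair with $L^Tz=0$ belongs to $\mathcal K$ whenever $\|z\|^2+2\|L\|_F^2\le1$. Choose first $z=0$ and $L$ proportional to $B$. Then choose $z$ proportional to $a$ and $L$ proportional to $B^\perp$. These choices give
$$\Phi(a,B)^2\ge\beta^2/2,\qquad\Phi(a,B)^2\ge\|a\|^2+\beta_\perp^2/2.$$

If $\beta\ge2\|a\|$, the square of the left side of (20) is at most $\|a\|^2+\|b\|^2\le5\beta^2/16$, and (20) follows.

Otherwise, the scalar $b_\parallel=\langle b,a\rangle/\|a\|$ satisfies $|b_\parallel|\le\|a\|/2$. Hence
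$$\|a\pm b\|\le\|a\|\pm b_\parallel+\|b^\perp\|^2/\|a\|.$$
The left side of (20) is then at most $\|a\|+\beta_\perp^2/(16\|a\|)$. Since $\beta_\perp<2\|a\|$, its square is at most $\|a\|^2+(\frac18+\frac1{64})\beta_\perp^2$. This completes the proof of (20).

Take $(v,M)$ from Lemma 2 for $\mathcal K$, and put $V=V(\mathcal K)\ge\kappa$. Set $a_i=\Omega_iv$ and $B_i=\Omega_iM$. Build $E$ and $P$ from the matrices $B_i$ and $B_i^\perp$, where the latter is taken relative to $a_i$. Define
$$u(g)=4\lambda v+MP(g).$$
We may apply (20) with $b=B_iP(g)/(4\lambda)$. Since $P$ is odd, (15) gives
$$f'(u(g))+f'(u(-g))\le8\lambda\Big(\langle h,v\rangle+\sum_i\Phi(a_i,B_i)\Big)\le0.$$
So for every $g$, at least one of $u(g)$ and $u(-g)$ belongs to $\mathcal C$. Apply (2) to $(g,u(g))$ in the first case and to $(-g,u(-g))$ in the second. In both cases,
$$\langle g,MP(g)\rangle-4\lambda|\langle g,v\rangle|\le\max\{\Delta(g),\Delta(-g)\}\,\big(4\lambda\|v\|+\|MP(g)\|\big). \tag{21}$$

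By (16) and (19),
$$\mathbb E\langle g,MP(g)\rangle=\operatorname{tr}M-\mathbb E\langle M^Tg,g-P(g)\rangle\ge V-\|M\|_F\,\eta\ge V/2.$$
Take expectations in (21), and use the Cauchy–Schwarz inequality and Lemma 3. We obtain
$$V/2-4\lambda\sqrt V\le\sqrt{2\delta}\,(4\lambda+1)\sqrt V.$$
Since $2\delta\ge1$ and $\lambda\ge1$, it follows that $\sqrt V\le18\lambda\sqrt{2\delta}$. Thus $\delta\ge\kappa/(648\lambda^2)$. ∎

## Appendix C: Proof of Theorem 2

**Formula (6).** Fix $t>0$ in the problem $V(\mathcal A_0)$, and use the variables $\zeta_i=tz_i$ and $Y_i=tL_i$. The constraints $\|\zeta_i\|^2+\|Y_i\|_F^2\le t^2$ are convex and strictly feasible. By Lagrange duality and (13), the minimum equals
$$\sup_{w>0}\Big[\operatorname{tr}R_w+t^2\Big(h^TR_wh-\sum_iw_i\Big)\Big]. \tag{22}$$
This also holds for $t=0$, where both values are $n$.

By (13), the functions $\operatorname{tr}R_w$ and $h^TR_wh$ are concave in $w$. Since $R_wx=x$, we have $h^TR_wh\ge f(x)^2/\|x\|^2$. Small weights are therefore strictly feasible in (6). Lagrange duality for (6), with multiplier $t^2$, identifies its value with the infimum of (22) over $t\ge0$. That infimum is $V(\mathcal A_0)=\kappa_0$.

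**Lower bound.** For $\mathcal A_0$, we have $\Phi(a,B)=(\|a\|^2+\|B\|_F^2)^{1/2}$. Take $(v,M)$ from Lemma 2, and set $u=v+Mg$. Jensen's inequality and (15) give $\mathbb Ef'(u)\le0$. The function $g\mapsto f'(u)$ is convex, so $u\in\mathcal C$ with probability at least $1/2$. On this event, (2) gives
$$\Delta(g)^2\ge W:=2\langle g,u\rangle-\|u\|^2.$$
By (16), $\mathbb EW=\kappa_0$. Moreover,
$$\nabla W=2(I-M)^Tv+2(M+M^T-M^TM)g.$$
Since $\|M\|_{\rm op}\le1$, the Poincaré inequality gives $\operatorname{Var}W\le16\|v\|^2+36\|M\|_F^2\le36\kappa_0$. It also gives $\operatorname{Var}(\Delta^2)\le4\delta$.

A random variable that is nonnegative with probability at least $1/2$ has mean at least minus its standard deviation. Applying this to $\Delta^2-W$ yields
$$\kappa_0-\delta\le6\sqrt{\kappa_0}+2\sqrt\delta.$$
Dividing by $\sqrt{\kappa_0}+\sqrt\delta$ gives $\sqrt{\kappa_0}-\sqrt\delta\le6$.

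**Upper bound.** Let $(t,z,L)$ attain $V(\mathcal A_0)$. In Lemma 3, take
$$U=\{e:\langle z_i,L_ie\rangle=0\text{ for all }i\in\mathcal T\},\qquad E_i=\{e:\|L_ie\|\le\|L_i\|_F\}.$$
The codimension of $U$ is at most $N$. Since $\mathbb E\|L_ig_U\|^2\le\|L_i\|_F^2$, the median inequality allows $p_i=1/2$. Hence $\eta^2\le(1+2\log2)N\le3N$.

For $e\in E$, we have $\|z_i+L_ie\|^2=\|z_i\|^2+\|L_ie\|^2\le1$. Inequality (18) now gives $\delta\le(\sqrt{\kappa_0}+\sqrt{3N})^2$. ∎

## Appendix D: Proof of Theorem 3

The subdifferential of (10) at $x$ consists of the vectors $q(z)$ for which $z\in\mathcal Z$ satisfies the first equation in (11). They again obey $\langle q(z),x\rangle=f(x)$. For $i\in\mathcal T$, we have $\Omega_ix=-\Gamma_i\xi_*$. The second equation in (11) therefore gives $x^T\sum_i\Omega_i^TL_i=0$, so $\tilde\kappa\ge1$. Define $\lambda$ as in Appendix B, using $\tilde\kappa$.

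The upper-bound proof in Appendix B applies without change. Indeed, $\mathcal K\subseteq\mathcal A$, and the repaired vectors $z_i+L_iP(g)/(3\lambda)$ satisfy the first equation in (11).

For the lower bound, the proof of Lemma 2 gives $(v,M)$ in the polar of the constrained cone, satisfying (16) with value $\tilde\kappa$. Introduce multipliers $(v',M')$ for (11). Since $\mathcal K$ is compact and convex, the minimax theorem gives
$$\inf_{v',M'}\Big[\langle h,v\rangle+\langle h',v'\rangle+\sum_i\Phi(\Omega_iv+\Gamma_iv',\ \Omega_iM+\Gamma_iM')\Big]\le0.$$
For $\epsilon>0$, choose multipliers that make the bracket at most $\epsilon$. Set $(v_\epsilon,v'_\epsilon)=(v,v')-\epsilon(x,\xi_*)/f(x)$. This leaves the sum unchanged and lowers the linear terms by $\epsilon$. The bracket is therefore nonpositive at the new pair.

For all $u,u'$, definition (10) implies
$$f'(u)\le\langle h,u\rangle+\langle h',u'\rangle+\sum_i\|\Omega_iu+\Gamma_iu'\|.$$
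Repeat the lower-bound argument of Appendix B with
$$a_i=\Omega_iv_\epsilon+\Gamma_iv'_\epsilon,\qquad B_i=\Omega_iM+\Gamma_iM',\qquad u'(g)=4\lambda v'_\epsilon+M'P(g).$$
It gives (21) with $v_\epsilon$ in place of $v$. The estimates after (21) involve only $\|v_\epsilon\|$, $M$ and the bound (19). Letting $\epsilon\to0$ gives $\delta\ge\tilde\kappa/(648\lambda^2)$. ∎

## Appendix E: Proof of Theorem 4

In this appendix, constants may depend on $r$. Let $\Omega_{\mathcal T}$ consist of the rows of $D^r$ indexed by $\mathcal T$.

**Lower bounds.** By (4), $\kappa_0\ge s+r$. The rows of $D^r$ are among those of the periodic $r$-th difference. The Gram matrix of the latter has eigenvalues
$$(2\sin(\pi k/n))^{2r}\le(2\pi k/n)^{2r},\qquad 0\le k<n.$$
Since $N\le n$, (8) gives
$$\kappa_0\ge\sum_{k=0}^{n-1}\frac1{1+(2\pi k/\nu)^{2r}}\ge\frac{\nu}{4\pi}.$$
The last step uses $\nu\le2n$, which follows from $Q\le4^rn$. Finally, $\kappa\ge\kappa_0$, and (7) with $\delta\ge1/2$ gives $\kappa_0\le100\delta$.

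**Upper bounds.** We may assume that $\rho:=n/(s+\nu)\ge1$, since $\kappa$ and $\delta$ never exceed $n$.

*Step 1: a partition.* Consider the maximal dyadic intervals $J\subset\mathbb Z$ with $|J|\le\rho$ and $\operatorname{dist}(J,\mathcal S)\ge|J|$. Let $\mathcal J$ consist of those that meet $\mathcal T$. They are disjoint and cover $\mathcal T$. By maximality, each satisfies $|J|>\rho/2$ or $\operatorname{dist}(J,\mathcal S)<3|J|$. Counting the two kinds gives
$$|\mathcal J|\le C\big(n/\rho+s\log(2\rho)\big)\le C\big(s\log(en/s)+\nu\big). \tag{23}$$
Let $J^*$ be the set of integers within distance $|J|/2+r$ of $J$. For $i\in J^*$, the length $|J|$ is comparable to $\min(\rho,1+\operatorname{dist}(i,\mathcal S))$. Hence the sets $J^*$ have bounded overlap.

*Step 2: a subgradient with slack.* Extend each $z\in\mathcal Z$ by the signs of $D^rx$ on $\mathcal S$, and by zero outside $\{1,\dots,n-r\}$. Then $\|q(z)\|=\|D^rz\|_{\ell_2(\mathbb Z)}$. Let $z^*$ attain $Q$.

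Choose $\phi_J:\mathbb Z\to[0,1]$ equal to one on $J$ and zero at distance greater than $|J|/2$ from $J$, with $|D^k\phi_J|\le C|J|^{-k}$ for $k\le r$. Each $\phi_J$ vanishes on $\mathcal S$. Put
$$\chi=c_0\sum_{J\in\mathcal J}(|J|/\rho)^{r-1/2}\phi_J,\qquad z=(1-\chi)z^*,$$
where the constant $c_0>0$ is small enough that $\chi\le1$. Then $z$ is admissible, and
$$1-|z_i|\ge c_0(|J|/\rho)^{r-1/2}\qquad(i\in J). \tag{24}$$

For a sequence $a$ on an interval of $\ell>r$ points, we use the interpolation inequality
$$\ell^k\|D^ka\|\le C\big(\|a\|+\ell^r\|D^ra\|\big),\qquad0\le k\le r.$$
To verify it, subtract the polynomial $p$ of degree less than $r$ that matches the first $r$ values. Repeated summation gives $\|D^k(a-p)\|\le\ell^{r-k}\|D^ra\|$. Equivalence of norms on rescaled polynomials gives $\ell^k\|D^kp\|\le C\|p\|$.

This inequality, the product rule and $|z^*|\le1$ imply
$$\|D^r(\phi_Jz^*)\|^2\le C\Big(|J|^{1-2r}+\sum_{j\in J^*}(D^rz^*)_j^2\Big).$$
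By bounded overlap,
$$\|q(z)\|^2\le C\big(Q+|\mathcal J|\rho^{1-2r}\big). \tag{25}$$

*Step 3: the linear part.* Write $J\cap\mathcal T=\{a,\dots,b\}$, and let $u\in\mathbb R^n$. Let $p_J$ be the polynomial of degree less than $r$ that matches $u$ at $a,\dots,a+r-1$. Newton's formula gives
$$u_{j+r}=p_J(j+r)+\sum_{i=a}^{j}\binom{j-i+r-1}{r-1}(D^ru)_i,\qquad a\le j\le b.$$
Collect the binomial coefficients in a matrix $Y$, with zero rows at the remaining $r+s$ coordinates. Then $I=F+Y\Omega_{\mathcal T}$, where $\operatorname{rank}F\le r|\mathcal J|+r+s$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $F$. Then $\Pi=\Pi Y\Omega_{\mathcal T}=\Omega_{\mathcal T}^TY^T\Pi$. Denote the columns of $Y$ by $y_i$, and set
$$t=3\rho^{r-1/2}/c_0,\qquad L_i=y_i^T\Pi/t.$$
It follows that
$$\Big\|I-t\sum_i\Omega_i^TL_i\Big\|_F^2=\|I-\Pi\|_F^2\le r|\mathcal J|+r+s. \tag{26}$$
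Since $\rho\le n/\nu$, we have $\rho^{2r-1}Q\le\nu$. Thus (25) gives
$$t^2\|q(z)\|^2\le C(\nu+|\mathcal J|). \tag{27}$$
For $i\in J\cap\mathcal T$, we have $\|y_i\|\le|J|^{r-1/2}$. By (24), $\|L_i\|\le1-|z_i|\le1-z_i^2$, so $(z_i,L_i)\in\mathcal A$. Lemma 1, together with (23), (26) and (27), gives the stated bound on $\kappa$, and hence on $\kappa_0$.

*Step 4: the bound on $\delta$.* On each $J\cap\mathcal T$, the numbers $\langle y_i,g\rangle$ are $r$-fold iterated partial sums of independent standard Gaussians. Conditional Jensen's inequality and Doob's inequality give
$$\mathbb E\max_{i\in J\cap\mathcal T}\langle y_i,\Pi g\rangle^2\le\mathbb E\max_{i\in J\cap\mathcal T}\langle y_i,g\rangle^2\le4|J|^{2r-1}.$$
Therefore each set
$$E_J=\Big\{e:\max_{i\in J\cap\mathcal T}|\langle y_i,\Pi e\rangle|\le3|J|^{r-1/2}\Big\}$$
has Gaussian measure at least $1/2$. On the intersection of these sets, (24) gives $|z_i+L_ie|\le1$ for all $i\in\mathcal T$. Lemma 3 applies with $\eta^2\le2|\mathcal J|$. Combining (18), (26) and (27) yields $\delta\le C(\nu+s+|\mathcal J|)$, and (23) completes the proof. ∎
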